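# A SHARP CHARACTERISATION OF WHAT ONE TRAINING RUN RETAINS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cached statistics, distilled datasets and stored checkpoints raise a shared question: how different can two datasets be if they train alike? For softmax regression on fixed features, the existing characterisation is qualitative and requires exact gradients at every initial state. We give a sharp answer for a single run, observed for a finite time at finite precision. With $d$ features and $C$ classes, $T$ steps of a typical run, recorded to accuracy $\varepsilon$, determine the feature distribution up to Wasserstein error of order
$$T^{-1/(d+C-1)}+\bigl(\log(1/\varepsilon)\bigr)^{-1/(d+C)}.$$
The bound holds against every competing distribution. When $C\le d$, we prove a matching lower bound, with no logarithmic gap, for data with a density component and a full-rank limiting classifier. The limit of exact, infinite observation recovers the earlier characterisation from one initial state.

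## 1 INTRODUCTION

A label noise detector based on training dynamics sees its data through a training run. Anonymous (2027) identify the information behind such runs. Their Theorem 1 states that two labelled distributions have the same reweighted softmax gradient fields exactly when they share a feature measure and a label-response operator. As they note, the necessity argument uses all initial states. It also uses exact equality and limits in which the logits diverge.

An experiment provides much less: it starts from one state, stops after finitely many steps and rounds its checkpoints. Suppose a collection of bird and dog images is replaced by a surrogate that reproduces the first $T$ checkpoints. We would like to know whether the surrogate must resemble the collection, and whether it can be trusted under a different learning rate.

Counting numbers suggests an answer. The checkpoints contain enough coordinates to store all feature moments up to degree about $T^{1/d}$, and those moments locate a distribution to within $T^{-1/d}$. This answer is too optimistic. The correct exponent involves $d+C-1$, which is the dimension of the cone of single-example gradient directions, namely the rank-one matrices. It exceeds the feature dimension, and for $C\ge3$ it is smaller than the parameter count $(d+1)(C-1)$.

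The paper makes three contributions:

1. **Stable characterisation:** finitely many rounded checkpoints of one run control the feature measure and the whole gradient field, at explicit rates.
2. **Sharp ambiguity:** a construction of competing sources attains these rates, in both horizon and precision.
3. **Typical runs:** the required non-degeneracy holds for every source under almost every preconditioner, from any state other than the minimiser. It also holds for generic sources under ordinary gradient descent from zero.

## 2 A Common Language for Training Runs

**Sources and gradients.** Let $K\subset\mathbb R^d$ be a closed cube, $d\ge1$, and let $x=(z,c_0)$ for $z\in K$, with known $c_0\ne0$. A *source* is a probability measure $\nu$ on $K\times\{1,\dots,C\}$, $C\ge2$, with feature marginal $\mu$. Following Anonymous (2027), let $\mathcal H$ be a linear space of known bounded weights containing $1$, and put
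$$\mathcal B(h)=\int h\,x e_y^\top d\nu,\qquad G_h(W)=\int h\,x\operatorname{softmax}(W^\top x)^\top d\mu-\mathcal B(h).\tag{1}$$
Adding a common vector to all columns of $W$ changes no prediction, and the columns of $G_h$ sum to zero. We therefore work in
$$E=\{W\in\mathbb R^{(d+1)\times C}:W\mathbf 1=0\},\qquad p=\dim E=(d+1)(C-1),\qquad q=d+C-1.$$
The first $d$ rows of $W$ form its *feature block*. Primes refer to a competing source $\nu'$ on the same space, and $\mathsf d$ is the 1-Wasserstein distance.

**Runs.** Given $W_0\in E$, a ridge strength $\lambda>0$ and a symmetric positive definite operator $\Gamma$ on $E$, the *run* is
$$W_{t+1}=F(W_t),\qquad F(W)=W-\Gamma\bigl(G_1(W)+\lambda W\bigr).\tag{2}$$
Ordinary gradient descent has $\Gamma=\gamma I$. We always assume that the pair $(\Gamma,\lambda)$ is *admissible*: $\|\Gamma\|(\lambda+R^2/2)<1$, where $R=\max_K\|x\|$.

Since $0\preceq DG_1\preceq (R^2/2)I$, the map $F$ is injective. It is also a contraction in the norm $\|\Gamma^{-1/2}\cdot\|$, uniformly over sources. Let $W_*$ be its fixed point, which does not depend on $\Gamma$. The Jacobian $M=DF(W_*)$ has a basis of eigenvectors $V_i\in E$, with eigenvalues $\rho_i=e^{-\omega_i}$ and $0<\omega_1\le\dots\le\omega_p$.

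**Definition 1 (Regular run).** A run is *regular* if the following hold.

- **(R1)** There are $\kappa,s>0$ such that $|\omega\cdot n|\ge\kappa\|n\|^{-s}$ for all nonzero $n\in\mathbb Z^p$.
- **(R2)** In the analytic coordinates near $W_*$ that make $F$ linear and diagonal, every coordinate of $W_t$ is nonzero for large $t$.
- **(R3)** The equations $x^\top V_i b=0$, $1\le i\le q$, have no solution with $0\ne x\in\mathbb C^{d+1}$, $0\ne b\in\mathbb C^C$ and $\mathbf 1^\top b=0$.

The coordinates in (R2) exist by (R1) and Poincaré's theorem (Section A). Condition (R3) says that the $q$ slowest modes detect every rank-one matrix. It is automatic when $C=2$.

## 3 Information Retained by a Finite Run

Say that $\nu'$ *$(T,\varepsilon)$-matches* $\nu$ if its run, with the same $W_0$, $\Gamma$ and $\lambda$, satisfies $\|W_t-W_t'\|\le\varepsilon$ for all $t\le T$. For $1\le T\le\infty$ and $0\le\varepsilon\le1/2$, define the *resolution*
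$$N=N(T,\varepsilon)=\min\Bigl\{T^{1/(d+C-1)},\ \bigl(\log(1/\varepsilon)\bigr)^{1/(d+C)}\Bigr\}.$$

**Theorem 1 (Sharp single-run characterisation).** *Suppose the run of $\nu$ is regular, and fix a ball $\mathbb B\subset E$. There are constants $A,\kappa>0$, independent of $T$, $\varepsilon$ and $\nu'$, with the following properties.*

*(i) Every source $\nu'$ that $(T,\varepsilon)$-matches $\nu$ satisfies*
$$\mathsf d(\mu,\mu')\le \frac AN,\qquad \|\mathcal B(1)-\mathcal B'(1)\|+\sup_{\mathbb B}\|G_1-G_1'\|\le Ae^{-\kappa N}.$$

*(ii) Suppose also that $C\le d$, that the feature block of $W_*$ has rank $C-1$, and that the measure of some class dominates a positive multiple of Lebesgue measure on a nonempty open set. Whenever $N<\infty$, some source $\nu'$ that $(T,\varepsilon)$-matches $\nu$ satisfies*
$$\mathsf d(\mu,\mu')\ge\frac\kappa N,\qquad \sup_{\mathbb B}\|G_1-G_1'\|\ge e^{-AN}.$$
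*With a change of constants, $\nu'$ can also preserve the integrals of any fixed finite list of bounded functions. In particular, it can preserve $\mathcal B|_{\mathcal H}$ when $\dim\mathcal H<\infty$.*

In the setting of (ii), Wasserstein accuracy $\eta$ therefore requires order $\eta^{-(d+C-1)}$ checkpoints and order $\eta^{-(d+C)}$ digits of precision, and these amounts suffice. Extra precision cannot compensate for a short run, and a longer run cannot compensate for low precision.

**Origin of the exponent.** Along the run, a gradient difference is a sum of decaying exponentials, one for each Taylor monomial at $W_*$. There are about $m^p$ monomials of degree at most $m$. Softmax losses obey a system of differential equations that makes all but $O(m^q)$ of them negligible (Section A). Separating the rest takes $O(m^q)$ steps, by which time a monomial of degree $m$ has size $e^{-O(m^{q+1})}$. Section B turns this into (i).

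For (ii), we make the density oscillate in a feature direction that the limiting classifier ignores. A very small correction then cancels the effect of this oscillation exactly, at order $m^q$ checkpoints (Section C).

**Consequences for detector forecasts.** Fix any other admissible unweighted configuration. Its run under $\nu$ is bounded. By (i) and contraction, its runs under $\nu$ and $\nu'$ stay within $O(e^{-\kappa N})$ of each other for all time. The same bound follows for loss and area-under-the-margin scores, which are Lipschitz in the checkpoints.

## 4 From Regular Runs to an Exact Characterisation

**A run that retains little.** Some hypothesis on the run is necessary. Suppose labels are independent of features and $\int z\,d\mu=0$. Ordinary gradient descent from zero then moves only the intercept row, and every centred feature measure gives the same run. The next result shows that such failures are exceptional.

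**Theorem 2 (Regular runs are typical).**

*(a) For every source, every $\lambda>0$ and every $W_0\ne W_*$, the run is regular for almost every admissible $\Gamma$.*

*(b) There is a weakly open and dense set of sources with the following property. For almost every admissible $(\gamma,\lambda)$, the run with $\Gamma=\gamma I$ and $W_0=0$ is regular, and the feature block of $W_*$ has rank $\min\{d,C-1\}$.*

The proof is in Section D. The set in (b) contains sources with positive densities. Both parts of Theorem 1 therefore apply to ordinary gradient descent from zero, for every $2\le C\le d$.

**Corollary 1 (Intervention-aware characterisation from one state).** *Fix any source $\nu$, any $\lambda>0$ and any $W_0\ne W_*$. For almost every admissible $\Gamma$, the following are equivalent for all $\nu'$:*

1. *the unweighted runs agree, and the first updates from $W_0$ agree under each weight in a set spanning $\mathcal H$;*
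2. *$\mu=\mu'$ and $\mathcal B|_{\mathcal H}=\mathcal B'|_{\mathcal H}$;*
3. *$G_h=G_h'$ everywhere, for every $h\in\mathcal H$.*

*Proof.* Assume 1. Theorems 2(a) and 1(i), with $T=\infty$ and $\varepsilon=0$, give $\mu=\mu'$. The first update under $h$ determines $G_h(W_0)$, and (1) then determines $\mathcal B(h)$. This proves 2. The implications $2\Rightarrow3\Rightarrow1$ follow from (1) and (2). □

The equivalence of 2 and 3 is Theorem 1 of Anonymous (2027), with the common normalisation taken to be unit mass.

## 5 Related Work and Scope

**Identification from one trajectory.** The closest result is that of Anonymous (2027), which builds on sigmoid discrimination (Cybenko, 1989). The qualitative fact that multiplicatively independent eigenvalues keep a linearised orbit off every analytic hypersurface is known; Amerik et al. (2011) use it in $p$-adic dynamics. Yang (2026) uses rationally independent rates to study what a learning curve identifies in quadratic networks. Shumaylov et al. (2025) characterise when an analytic flow is discoverable from a trajectory, and obtain stability under a mixing assumption. Boullé et al. (2026) prove a zero–one law for one-shot identification over a finite dictionary. Theorem 1 concerns an infinite-dimensional unknown and a run that collapses to a point, and gives matching rates in horizon and precision. We know of no earlier rates of this kind.

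**Recovering data from training.** Farokhi et al. (2015) study the recovery of quadratic objectives from gradient iterates. Wang et al. (2023) reconstruct finite samples from a network gradient at a random parameter, and Shen et al. (2026) identify samples from the optimality conditions of polynomial networks. Here the model has a fixed size and the competitor is an arbitrary distribution.

**Mathematical provenance.** Equation (3) below is the ultrahyperbolic system of John (1938). Lemma 2 is an inequality in the style of Turán (1984). The passage from moments to Wasserstein distance follows Kong & Valiant (2017). Lemma 4 is a crude relative of the estimates on exponential curves by Coman & Poletsky (2003) and Kadyrov & Lawrence (2016). Lemma 5 borrows the central index from Wiman–Valiron theory (Hayman, 1974). The general-position count in Lemma 8 is familiar from unextendible product bases (Bennett et al., 1999).

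**Scope and limitations.** The results cover full-batch, ridge-regularised training on fixed features. Constants depend on the run and may be large, and no efficient reconstruction algorithm is claimed. The upper bound holds for all $d$ and $C$. We prove its optimality only under the hypotheses of Theorem 1(ii); the best exponent for $C>d$ is left open.

## 6 Conclusion

One typical softmax run carries the information previously extracted from all initial states, but it releases that information slowly. The rate is set by the dimension $d+C-1$ of the rank-one gradient directions. A surrogate that matches a finite run can therefore predict other unweighted runs very accurately while its feature distribution remains polynomially far from the original.

## A SOFTMAX POTENTIALS NEAR THE LIMIT OF A RUN

Unnumbered constants $A$ (large) and $\kappa$ (small) may change between occurrences. They, and the constants in $O(\cdot)$, depend only on the fixed objects in Theorem 1.

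**Classical tools.** We use four known results.

- **(F1) Poincaré linearisation** (Arnold, 1988). Suppose a real analytic map has a fixed point with diagonalisable Jacobian, eigenvalues $\rho_i\in(0,1)$, and no *resonance* $\rho_i=\rho^\alpha$ with $|\alpha|\ge2$. Then a unique analytic germ tangent to the identity conjugates the map to its Jacobian.
- **(F2) Two-constants theorem.** Let $\Omega\subset\mathbb C^n$ be a domain, $Q\subset\Omega$ a real $n$-dimensional cube, and $S\subset\Omega$ compact. There is $\kappa\in(0,1)$ such that $\sup_S|f|\le(\sup_Q|f|)^\kappa(\sup_\Omega|f|)^{1-\kappa}$ for all bounded holomorphic $f$.
- **(F3) Jackson's theorem.** A 1-Lipschitz function on $K$ that vanishes at the centre is uniformly within $A/n$ of a polynomial of degree at most $n$. Being bounded on $K$, this polynomial has coefficients of total size at most $A^n$.
- **(F4) Rank-one matrices** (Hochster & Eagon, 1971). Let $I$ be the ideal generated by the $2\times2$ minors of a generic $(d+1)\times(C-1)$ matrix $\xi$. Then $\mathcal R=\mathbb R[\xi]/I$ is Cohen–Macaulay of dimension $q$. Hence it is a finite free module over the polynomial ring in any $q$ linear forms that have no common nonzero complex zero of rank one. Also, two monomials agree in $\mathcal R$ whenever their exponent matrices have equal row sums and equal column sums.

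**Potentials.** Use the linear coordinates $\vartheta_{ic}=W_{ic}-W_{iC}$, $c<C$, on $E$. Up to a linear term, the loss of an example is $\psi(\vartheta^\top x)$, where $\psi(s)=\log(1+\sum_{c<C}e^{s_c})$. It therefore satisfies
$$(\partial_{ic}\partial_{jl}-\partial_{il}\partial_{jc})\Phi=0\qquad\text{for all }i,j,c,l.\tag{3}$$
Call a real analytic solution of (3) near $W_*$ a *potential*. Derivatives and Taylor polynomials of potentials, taken in linear coordinates, are potentials. In particular, each entry of $G_1-G_1'$ is a potential. These entries are holomorphic and uniformly bounded on a fixed complex tube around $E$, because softmax is bounded when its logits have imaginary parts smaller than $\pi/4$.

**Slow and fast coordinates.** In Sections A–C the run is regular. By (F1) and (R2), after rescaling coordinates, there is an analytic chart $\Psi$ with $\Psi(0)=W_*$ and
$$W_t=\Psi(\rho^t),\qquad\rho^t=(\rho_1^t,\dots,\rho_p^t),$$
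for all large $t$. We normalise $V_i=\partial_i\Psi(0)$, and regard potentials as functions of the chart variable $u$.

Call $u_1,\dots,u_q$ *slow* and the other coordinates *fast*, and write $\beta_{\rm f}$ for the fast part of a multi-index $\beta$. Let $g=\omega_{q+1}-\omega_q>0$. If $C=2$ there are no fast coordinates and we put $g=1$. Define
$$r_i(t)=e^{-t\min(\omega_i,\omega_q)},\qquad\Bigl\|\sum_\beta a_\beta u^\beta\Bigr\|_t=\sum_\beta|a_\beta|\,r(t)^\beta .$$
This norm is submultiplicative, and
$$e^{-t\omega\cdot\beta}\le e^{-gt|\beta_{\rm f}|}\,r(t)^\beta.\tag{4}$$

Let $J_m\Phi$ be the Taylor polynomial of degree $m$ in $u$. If $\Phi=\sum a_\beta u^\beta$ is holomorphic with a fixed bound on a fixed neighbourhood of $0$, then $|a_\beta|\le A^{|\beta|+1}$. For large $m$ and $t\ge m$, this gives
$$\sum_{|\beta|>m}|\beta|\,|a_\beta|\,r(t)^\beta\le e^{-\omega_1mt/2}.\tag{5}$$

**Lemma 1 (Free coefficients of a potential).** *There is a finite set $\mathfrak B$ of fast multi-indices, containing all those of degree at most one, with the following properties. Let $\Pi$ retain the monomials with $\beta_{\rm f}\in\mathfrak B$. Then $\Pi$ maps $\{J_m\Phi:\Phi\text{ a potential}\}$ bijectively onto the span of those monomials of degree at most $m$, and it preserves the order of vanishing at $0$. For large $m$ and all $t\ge m$,*
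$$\|J_m\Phi\|_t\le e^{Am\log m}\,\|\Pi J_m\Phi\|_t.\tag{6}$$

*Proof.* Let $\xi_i$ be the symbol of differentiation along $V_i$. By (R3) and (F4), $\mathcal R$ is finite and free over $\mathbb R[\xi_1,\dots,\xi_q]$. Choose a basis of $\mathcal R/(\xi_1,\dots,\xi_q)$ consisting of monomials in the fast symbols, and let $\mathfrak B$ index it. It contains every fast monomial of degree at most one, because $I$ is generated by quadrics. The monomials $\xi^\beta$ with $\beta_{\rm f}\in\mathfrak B$ then form a vector-space basis of $\mathcal R$.

Homogeneous polynomial potentials of degree $j$ are dual to the degree-$j$ part of $\mathcal R$. In the linear coordinates defined by the $V_i$, they are therefore freely determined by their coefficients with $\beta_{\rm f}\in\mathfrak B$. Passing to $u$ adds only terms of higher degree. Thus $\Phi\mapsto\Pi J_m\Phi$, on polynomial potentials of degree at most $m$, is block triangular with invertible diagonal blocks. This proves the bijection and the statement about orders.

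Fix $n_0$ larger than every degree in $\mathfrak B$, and a fast multi-index $\chi$ with $|\chi|\le n_0$. Consider two families of operators of order at most $|\chi|$: the constant-coefficient operators with symbols in $I$, rewritten in $u$, and the operators $\partial_u^\eta$ with $\eta_{\rm f}\in\mathfrak B$. By induction on the order, using principal symbols, their coefficient arrays at $u=0$ span all such arrays. They therefore also span near $0$, with analytic coefficients. The first family annihilates potentials, so
$$\partial_u^\chi\Phi=\sum_{|\eta|\le|\chi|,\ \eta_{\rm f}\in\mathfrak B}c_{\chi\eta}(u)\,\partial_u^\eta\Phi\tag{7}$$
for every potential, with fixed analytic functions $c_{\chi\eta}$.

Put $r=r(t)$ and $b_\beta=|\partial^\beta\Phi(0)|r^\beta$. Given $|\beta|\le m$ with $\beta_{\rm f}\notin\mathfrak B$, choose $\chi\le\beta_{\rm f}$ of degree $\min(n_0,|\beta_{\rm f}|)$. Apply $\partial^{\beta-\chi}$ to (7) at $0$. Leibniz's rule produces the indices $\beta'=\beta-\chi-\theta+\eta$, with $\theta\le\beta-\chi$, and coefficients at most $A(Am)^{|\theta|}$.

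The fast radii are the smallest and $|\eta|\le|\chi|$, so $r^\chi\le r^\eta$. Hence $r^\beta\le r^{\beta'}e^{-\omega_1m|\theta|}$, and summing over $\theta$ gives $b_\beta\le A\max b_{\beta'}$. Each $\beta'$ has degree at most $m$, and either $\beta'_{\rm f}\in\mathfrak B$ or $|\beta'_{\rm f}|<|\beta_{\rm f}|$. After at most $m$ repetitions, only retained coefficients remain. The factor $A^m$, the factorials and the number of monomials together give (6). □

## B STABLE IDENTIFICATION FROM A FINITE RUN

**Lemma 2 (Limited cancellation).** *Let $y_1,\dots,y_n$ be distinct positive numbers, let $a_1,\dots,a_n$ be real, and let $\tau$ be an integer. Some integer $t\in[\tau,\tau+n)$ satisfies*
$$\Bigl|\sum_ia_iy_i^t\Bigr|\ge\frac1{2n}\Bigl(\min_i\prod_{j\ne i}\frac{|y_i-y_j|}{y_i+y_j}\Bigr)\sum_i|a_i|y_i^t.$$

*Proof.* Assume some $a_i\ne0$. Let $\eta$ be the largest value of $|\sum a_iy_i^t|/\sum|a_i|y_i^t$ on the window. Choose $i$ to maximise $|a_i|y_i^\tau\prod_j(y_i+y_j)$. Combine the $n$ sums using the coefficients of $\prod_{j\ne i}(y-y_j)$, whose absolute values are the coefficients of $\prod_{j\ne i}(y+y_j)$. This gives
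$$|a_i|y_i^\tau\prod_{j\ne i}|y_i-y_j|\le\eta\sum_l|a_l|y_l^\tau\prod_{j\ne i}(y_l+y_j)\le2n\eta\,|a_i|y_i^\tau\prod_{j\ne i}(y_i+y_j).$$
The last step uses maximality and $y_l+y_i\ge y_i$. □

**Lemma 3 (From gradients to measures).** *Fix a cube $Q\subset E$. If $\|G_1-G_1'\|\le e^{-n}$ on $Q$, where $n\ge1$, then the bounds in Theorem 1(i) hold with $n$ in place of $N$.*

*Proof.* By (F2), the difference is at most $Ae^{-\kappa n}$ on any fixed compact subset of the tube. Choose $W$ with logits $(w\cdot z+b+\log(C-1),0,\dots,0)$, up to a common shift. Up to an additive constant, the intercept entry in the first column of $G_1-G_1'$ is then
$$c_0\int\sigma(w\cdot z+b)\,d(\mu-\mu'),$$
where $\sigma$ is the logistic function.

The partial-fraction expansion of $\tanh$ gives $|\sigma^{(l)}(0)|\ge l!\,\pi^{-l-1}$ for odd $l$. Apply $\partial_w^\alpha\partial_b^j$ at the origin, choosing $j\in\{1,2\}$ so that $|\alpha|+j$ is odd. Cauchy's estimate yields
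$$\Bigl|\int z^\alpha d(\mu-\mu')\Bigr|\le A^{|\alpha|+1}e^{-\kappa n}.$$
By (F3), $\mathsf d(\mu,\mu')\le A/l+A^le^{-\kappa n}$ for every $l\ge1$. Take $l$ to be a small multiple of $n$. Finally, $\mathcal B(1)=C^{-1}(\int x\,d\mu)\mathbf 1^\top-G_1(0)$, which gives the bound on label moments. □

*Proof of Theorem 1(i).* Let $\Phi=\sum a_\beta u^\beta$ be an entry of $G_1-G_1'$. We have
$$F(W_t)-F'(W_t)=W_{t+1}-W'_{t+1}+F'(W'_t)-F'(W_t),$$
so $|\Phi(W_t)|\le A\varepsilon$ whenever $t+1\le T$.

Fix $n_1\ge n_0$ with $gn_1\ge n_0\omega_p+2$. For large $m$, put
$$\mathcal A=\{\beta:|\beta|\le m,\ |\beta_{\rm f}|<n_1\},\qquad S(t)=\sum_{\beta\in\mathcal A}|a_\beta|e^{-t\omega\cdot\beta}.$$
Then $|\mathcal A|=O(m^q)$ and $\|\Pi J_m\Phi\|_t\le e^{n_0\omega_pt}S(t)$. For $t\ge m^2$, equations (4) and (6) give
$$\sum_{|\beta|\le m,\ \beta\notin\mathcal A}|a_\beta|e^{-t\omega\cdot\beta}\le e^{-gn_1t}\|J_m\Phi\|_t\le e^{-t}S(t).\tag{8}$$

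Apply Lemma 2 to $y_\beta=e^{-\omega\cdot\beta}$, $\beta\in\mathcal A$. Its factors are $\tanh(|\omega\cdot(\beta-\beta')|/2)$. For each $\beta$, only $O(m^{q-1})$ indices $\beta'\in\mathcal A$ have $|\omega\cdot(\beta-\beta')|\le1$, as is seen by fixing all coordinates but the first. By (R1), each of these contributes at least $m^{-O(1)}$. Every other factor is at least $\tanh(1/2)$. The constant in Lemma 2 is thus at least $e^{-A_0m^q}$ for some $A_0\ge1$.

Take $\tau=\lceil2A_0m^q\rceil$, and suppose that
$$T\ge\tau+|\mathcal A|,\qquad\varepsilon\le e^{-\omega_1m(\tau+|\mathcal A|)}.\tag{9}$$
At the time $t$ supplied by Lemma 2, equations (5) and (8) give
$$\bigl(e^{-A_0m^q}-e^{-t}\bigr)S(t)\le A\varepsilon+e^{-\omega_1mt/2}.$$
Hence $S(t)\le e^{-\omega_1mt/3}$ for large $m$. Using (8) again, $|a_\beta|\le e^{-\omega_1mt/6}$ whenever $|\beta|\le\omega_1m/(6\omega_p)$. All other coefficients satisfy $|a_\beta|\le A^{|\beta|+1}$. Therefore $|\Phi|\le e^{-\kappa m}$ on a fixed small neighbourhood of $W_*$.

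For large $N$, condition (9) allows $m\ge\kappa N$, and Lemma 3 completes the proof. If $N=\infty$, let $m\to\infty$. Bounded values of $N$ are absorbed into $A$. □

## C SOURCES THAT A FINITE RUN CANNOT DISTINGUISH

Assume the hypotheses of Theorem 1(ii), so that $q>d\ge2$. Relabel the classes so that the class with a density component is $C$. The limiting logit map $s(z)=\vartheta_*^\top x$ is an affine surjection onto $\mathbb R^{C-1}$. Since $C\le d$, it is constant along some direction.

Choose a cube $Q\subset K$ with an edge in that direction, on which class $C$ dominates $\varrho\,dz$ for some $\varrho>0$. For $\delta\in L^\infty(Q)$, define the potential
$$\Phi_\delta(W)=\int_Q\psi(\vartheta^\top x)\,\delta(z)\,dz.$$
Adding $\delta\,dz$ to class $C$ changes the gradient field by $\nabla\Phi_\delta$.

### C.1 Realising Taylor coefficients by a density

**Lemma 4 (Realisation).** *For $m\ge2$ and every potential $\Phi$, there is a density $\delta$ such that $\int\delta=0$, the polynomial $J_m(\Phi_\delta-\Phi)$ is constant, and*
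$$\|\delta\|_\infty\le e^{O(m^d\log m)}\|J_m\Phi\|_0.$$

*Proof.* By (F4), a $\vartheta$-derivative of a potential depends only on the row sums $\alpha$ and column sums $\beta$ of its multi-index. For $\Phi_\delta$ at $W_*$, it equals $\int x^\alpha\psi_\beta(s(z))\,\delta\,dz$, where $\psi_\beta=\partial^\beta\psi$ for $\beta\ne0$. Put $\psi_0=1$. We must prescribe the integrals of $\delta$ against
$$x^\alpha\psi_\beta(s(z)),\qquad0\le|\alpha|=|\beta|\le m.\tag{10}$$
By Cauchy's estimate, the required values are at most $e^{O(m\log m)}\|J_m\Phi\|_0$. We take $\delta$ in the span of (10). These functions and their gradients are bounded by $e^{O(m\log m)}$ on $Q$. To bound the inverse Gram matrix, it therefore suffices to show that every combination $\phi$ with a unit coefficient vector has $\sup_Q|\phi|\ge e^{-O(m^d\log m)}$.

Let $\pi_c=\partial_c\psi$, so that $\partial_l\pi_c=\pi_c(\mathbf 1_{c=l}-\pi_l)$. For $\beta\ne0$, the function $\psi_\beta$ is an integer polynomial in $\pi$ with top-degree part $\pm(|\beta|-1)!\,\pi^\beta$. The functions $(1+\sum e^{s_c})^m\psi_\beta$, $|\beta|\le m$, are thus linearly independent integer polynomials in the $e^{s_c}$. There are $O(m^{C-1})$ of them, with coefficients at most $e^{O(m\log m)}$. The Gram determinant of their coefficient vectors is a positive integer, so the coefficient matrix has least singular value at least $e^{-O(m^C\log m)}$.

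Apply this bound separately to each monomial in $z$, and use $C\le d$. We obtain
$$f:=\Bigl(1+\sum_ce^{s_c}\Bigr)^m\phi=\sum_{l\in\{0,\dots,m\}^{C-1}}P_l(z)\,e^{l\cdot s(z)},\qquad\deg P_l\le m,$$
where some $P_l$ has a coefficient of size at least $e^{-O(m^d\log m)}$. Fix this $l$.

Choose constant vector fields $D_c$ with $D_cs_{c'}=\mathbf 1_{c=c'}$. The operator $\prod_c\prod_{0\le j\le m,\,j\ne l_c}(D_c-j)^{m+1}$ has order $O(m^2)$ and maps $f$ to
$$e^{l\cdot s}\prod_c\prod_{j\ne l_c}(D_c+l_c-j)^{m+1}P_l.$$
On polynomials of degree at most $m$, the $D_c$ are nilpotent and have norm $O(m)$ in the coefficient $\ell^1$ norm. The reciprocal of the last product is a power series in the $D_c$, bounded by $e^{O(m^2)}$ on the polydisc of radius $1/2$. The product therefore has an inverse of norm $e^{O(m^2)}$.

Cauchy's estimate now shows that $\sup|f|\ge e^{-O(m^d\log m)}$ on a fixed complex ball. On any fixed larger ball, $|f|\le e^{O(m\log m)}$. By (F2), the lower bound transfers to $Q$, and hence to $\phi$. □

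### C.2 Cancelling the late checkpoints

For a large integer $k$, set
$$\tau=k^d,\qquad k'=\lfloor k/(2\omega_q)\rfloor,\qquad m=\Bigl\lceil\frac{2k}{\omega_1}\Bigl(1+\frac{3\omega_q}{\omega_1}\Bigr)\Bigr\rceil.$$
Call $\delta$ *$j$-flat* if $\int\delta=0$ and all derivatives of $\Phi_\delta$ at $W_*$ of orders $1,\dots,j$ vanish.

**Lemma 5 (Small corrections).** *There is $\kappa_1>0$ such that the following holds for large $k$, with $T_k=\lfloor\kappa_1k^q\rfloor$. For every $m$-flat $\delta_0$ with $\|\delta_0\|_\infty\le1$, there is a $k'$-flat $\delta_1$ with $\|\delta_1\|_\infty\le e^{-k}$ and*
$$\nabla\Phi_{\delta_0+\delta_1}(W_t)=0\qquad(\tau\le t\le T_k).$$

*Proof.* Every linear functional of these gradients has the form
$$\Lambda(\Phi)=\sum_{t=\tau}^{T_k}\sum_{i=1}^p\zeta_{t,i}\,r_i(t)\,\partial_{u_i}\Phi(\rho^t).$$
Write $|\zeta_t|=\max_i|\zeta_{t,i}|$ and $\Theta=\sum_t|\zeta_t|e^{-\omega_1mt/2}$. By (5),
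$$|\Lambda(\Phi_\delta-J_m\Phi_\delta)|\le\Theta\|\delta\|_\infty.\tag{11}$$
In particular, $|\Lambda(\Phi_{\delta_0})|\le\Theta$. The gradients produced by $k'$-flat densities of norm at most $e^{-k}$ form a symmetric convex set, which is closed by weak-$*$ compactness. By separation, it suffices to find, for each $\zeta\ne0$, a $k'$-flat $\delta$ with
$$|\Lambda(\Phi_\delta)|>e^k\,\Theta\|\delta\|_\infty.\tag{12}$$
All estimates below are uniform in $\zeta$.

*Step 1: a dominant time.* Let $t(w)$ be the least maximiser of $|\zeta_t|e^{-wt}$. It is nonincreasing in $w$. Put $\ell=h\log k$, where the constant $h$ is chosen in Step 2.

The interval $[k,2k]$ contains at least $k/(3\ell)$ intervals $[w-\ell,w+\ell]$ with disjoint interiors. Across them, $t(\cdot)$ falls by at most $T_k$ in total, and its logarithm falls by at most $\log T_k$. One of them therefore satisfies both
$$\Delta:=t(w-\ell)-t(w+\ell)\le\frac{8\ell T_k}{k},\qquad\log\frac{t(w-\ell)}{t(w+\ell)}\le\frac{8\ell\log T_k}{k}.$$
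Put $t_*=t(w)$ and $D=2\Delta+1$, and normalise $|\zeta_{t_*}|=1$. Then
$$2D+1\le32h\kappa_1k^{q-1}\log k+3,\qquad D\log k=o(t_*).\tag{13}$$
Comparing any time $t_*+j$ with the maximisers at $w$ and $w\pm\ell$ gives
$$|\zeta_{t_*+j}|e^{-wj}\le\min\{1,e^{\ell(\Delta-|j|)}\}.\tag{14}$$
The right side is at most $k^{-h|j|/2}$ when $|j|>D$.

*Step 2: a polynomial that isolates this time.* At least $\kappa_0k^{q-1}\log k$ slow multi-indices $\alpha$ satisfy $|\omega\cdot\alpha-w/2|\le\log k$. Indeed, choose $\alpha_2,\dots,\alpha_q\le k/(2q\omega_q)$ freely, and then choose $\alpha_1$. Set $\kappa_1=\kappa_0/(64h)$. By (13), we can select $2D+1$ of these indices.

The numbers $y_\alpha=e^{w/2-\omega\cdot\alpha}$ lie in $[1/k,k]$ and are $k^{-O(1)}$-separated by (R1). Lagrange interpolation gives coefficients with
$$\sum_\alpha b_\alpha y_\alpha^j=\mathbf 1_{j=0}\quad(|j|\le D),\qquad\sum_\alpha|b_\alpha|\le k^{O(D)}.$$
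Choose $i$ with $|\zeta_{t_*,i}|=1$, and define
$$Z(u)=\sum_\alpha b_\alpha e^{t_*\omega\cdot\alpha}u^\alpha,\qquad P(u)=Z(u)^2\,\frac{u_i-\rho_i^{t_*}}{r_i(t_*)}.$$
The gradient of $P$ vanishes at $\rho^{t_*+j}$ for $0<|j|\le D$, and equals $e_i/r_i(t_*)$ at $\rho^{t_*}$. Every monomial of $P$ has degree in $(k',3k/\omega_1]$ and fast degree at most one. Moreover,
$$\|P\|_{t_*+j}\le k^{A_1(D+|j|)}e^{-wj},$$
where $A_1$ does not depend on $h$.

Take $h=4A_1+4$. By (14), the product $|\zeta_{t_*+j}|\,\|P\|_{t_*+j}$ is at most $k^{2A_1D}$ for $|j|\le D$, and at most $k^{-2|j|}$ for $|j|>D$. We also have $\sum_lr_l(t)|\partial_lP(\rho^t)|\le m\|P\|_t$. Together with (13), these bounds give
$$|\Lambda(P)|=1+o(1),\qquad\sum_t|\zeta_t|e^{-gt}\|P\|_t\le e^{-gt_*/2}.\tag{15}$$

*Step 3: extension to a potential.* By Lemma 1, there is a potential whose Taylor polynomial $\widetilde P$ of degree $m$ satisfies $\Pi\widetilde P=P$. It has no terms of degree at most $k'$. Every monomial of $\widetilde P-P$ has fast degree at least two, so a fast factor survives one differentiation. Equations (4), (6) and (15) give
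$$|\Lambda(\widetilde P-P)|\le m\,e^{Am\log m}\sum_t|\zeta_t|e^{-gt}\|P\|_t=o(1),$$
because $t_*\ge k^2$.

*Step 4: realisation.* Lemma 4 gives a $k'$-flat $\delta$ such that $J_m\Phi_\delta-\widetilde P$ is constant. Applying (6) at time $m$, we have, for every $t\ge0$,
$$\|\widetilde P\|_0\le e^{\omega_qm^2}\|\widetilde P\|_m\le e^{O(m^2)}\|P\|_0\le e^{O(m^2)+3k\omega_qt/\omega_1}\|P\|_t.$$
The choice of $m$, followed by (15), now yields
$$\Theta\|\delta\|_\infty\le e^{O(k^d\log k)}\sum_t|\zeta_t|e^{-kt}\|P\|_t\le e^{O(k^d\log k)-(k-g)\tau}\le e^{-k^{d+1}/2}.$$
By (11), (15) and Step 3, $|\Lambda(\Phi_\delta)|=1+o(1)$. This proves (12). □

### C.3 The competing source

*Proof of Theorem 1(ii).* Divide $Q$ into $n^d$ equal cells, where $n=\lceil A_2k\rceil$. Let $\mathcal X$ be the space of functions that are constant on each cell and that annihilate all polynomials of degree at most $m$ along every line parallel to the distinguished edge. This imposes at most $(m+1)n^{d-1}$ conditions. Along these lines $s(z)$ is constant, so the functions (10) are polynomials of degree at most $m$. Every element of $\mathcal X$ is therefore $m$-flat.

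Apply Lemma 5 to a Euclidean orthonormal basis of $\mathcal X\subset\mathbb R^{n^d}$, and extend linearly. This gives a linear correction $\delta_0\mapsto\delta_1$ with $\|\delta_1\|_\infty\le n^de^{-k}\|\delta_0\|_\infty$. Write $\delta=\delta_0+\delta_1$.

Now require also that $\nabla\Phi_\delta(W_t)=0$ for $t<\tau$, and that $\delta$ leave the prescribed integrals unchanged. These are $pk^d+O(1)$ further linear conditions on $\delta_0$. If $A_2$ is large, the total number of conditions is at most $n^d/2$. Take $\delta_0$ to be an extreme point of the set of solutions with $\|\delta_0\|_\infty\le1$. It equals $\pm1$ on at least half of the cells.

Define $f(z)=\operatorname{sign}(\delta_0(z))\operatorname{dist}(z,\partial\,\text{cell})$ on each cell, and $f=0$ outside $Q$. This function is 1-Lipschitz, with $|f|\le A/n$ and $\int f\delta_0\ge\kappa/n$. For large $k$ it follows that $\int f\delta\ge\kappa/(2n)$ and $\|\delta\|_\infty\le2$. Adding $(\varrho/2)\delta\,dz$ to class $C$ therefore gives a probability measure $\nu'$ with $\mathsf d(\mu,\mu')\ge\kappa/k$.

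The two gradient fields agree at $W_0,\dots,W_{T_k}$, so the runs agree exactly through step $T_k$. For $t>T_k$, since $\delta$ is $k'$-flat,
$$\|\nabla\Phi_\delta(W_t)\|\le A\bigl(A\|W_t-W_*\|\bigr)^{k'}\le e^{-\kappa k^{q+1}}.$$
Because $F'$ is a contraction, the runs stay within $Ae^{-\kappa k^{q+1}}$ of each other for all time.

Take $k=\lceil AN\rceil$ with $A$ large. Then either $T\le T_k$ or the last bound is at most $\varepsilon$. In both cases $\nu'$ $(T,\varepsilon)$-matches $\nu$. The lower bound on the gradient difference follows from the contrapositive of Lemma 3, applied to a cube inside $\mathbb B$. □

## D REGULARITY OF TYPICAL RUNS

### D.1 The three conditions

**Lemma 6 (Decay rates).** *Let $a_1,\dots,a_p$ be distinct positive numbers. For almost every $\gamma\in(0,1/\max a_i)$, the rates $\omega_i=-\log(1-\gamma a_i)$ satisfy (R1).*

*Proof.* The derivative of $n\cdot\omega(\gamma)$ is $Q_n(\gamma)/\prod_i(1-\gamma a_i)$, where $\deg Q_n<p$. The linear map $n\mapsto Q_n$ is injective by partial fractions, so $\|Q_n\|\ge\kappa$ for nonzero integer $n$. By Remez's inequality, $|Q_n|<\eta$ on a set of measure $O(\eta^{1/p})$.

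The complement consists of $O(1)$ intervals on which the derivative has modulus at least $\eta$. Hence $|n\cdot\omega|<\eta^2$ on a set of measure $O(\eta^{1/p})$. Take $\eta=\|n\|^{-p(p+1)}$ and apply the Borel–Cantelli lemma, discarding also the countably many exact zeros. □

When $M$ has no resonance, let $U$ be the germ from (F1), so that $U\circ F=MU$. The vector $v=M^{-t}U(W_t)$ is the same for all large $t$. Call the run *excited* if there is no resonance and $v$ is cyclic for $M$. Under (R1), this is equivalent to (R2).

**Lemma 7 (Excitation).** *Fix $W_0$. The vector $v$ is continuous on the open set of non-resonant triples $(\nu,\Gamma,\lambda)$, with the weak topology on sources. Suppose $F$ depends analytically on a parameter in a connected open subset of a Euclidean space. If one of these runs is excited, then almost every one is.*

*Proof.* Restrict to a relatively compact connected open set containing the excited parameter; such sets exhaust the domain. Choose $n$ with $(\max\rho_i)^{n+1}<\min\rho_i$ on its closure.

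The equation $U\circ F=MU$, up to order $n$, is a square linear system for the nonlinear Taylor coefficients of $U$. Its determinant $Q$ is, up to sign, the product of the numbers $\rho^\alpha-\rho_i$ with $2\le|\alpha|\le n$. Thus $Q$ vanishes exactly at resonances. Multiplying by the adjugate gives a polynomial map $\widetilde U$ whose coefficients are analytic in the parameter, whose linear part is $Q$ times the identity, and which satisfies
$$\widetilde U\circ F-M\widetilde U=O(\|W-W_*\|^{n+1}).$$

Successive terms of $M^{-t}\widetilde U(W_t)$ differ by $O(\|M^{-1}\|^t\|W_t-W_*\|^{n+1})$. Near any given real parameter, use the norm in which its $M$ is self-adjoint. The run enters a small neighbourhood of $W_*$ after a fixed number of steps. By the choice of $n$, the differences then decay geometrically, uniformly for nearby complex parameters and for nearby sources.

The limit $\widetilde v$ is therefore analytic in the parameter and continuous in the triple. It equals $Qv$ wherever $Q\ne0$. The run is excited exactly where the analytic function $Q\det(\widetilde v,M\widetilde v,\dots,M^{p-1}\widetilde v)$ is nonzero. □

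The Hessian $DG_1(W)$ belongs to the space $\mathcal S=\operatorname{Sym}(\mathbb R^{d+1})\otimes\operatorname{Sym}(\mathbf 1^\perp)$ of operators on $E$.

**Lemma 8 (Eigenvectors in general position).** *There is a nonzero polynomial $\mathcal D$ on $\mathcal S$ such that, if $\mathcal D(H)\ne0$, then $H$ has simple spectrum and any $q$ of its eigenvectors with distinct eigenvalues satisfy (R3).*

*Proof.* Complexify $\mathcal S$. The pairs consisting of an operator with simple spectrum and an ordering of its eigenvalues form a finite covering of a connected complex manifold. We first show that this covering is connected.

In an orthonormal product basis, $\mathcal S$ contains all diagonal operators. It also contains all symmetric $2\times2$ blocks on two positions that share a row or a column. Start from a diagonal operator with simple spectrum, conjugate such a block by a rotation through $\pi/2$, and return through complex diagonal operators with distinct entries. This loop transposes two eigenvalues. These transpositions generate the symmetric group, so the covering is connected.

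By elimination, failure of (R3) for the first $q$ eigenvectors defines a closed analytic subset of the covering. To see that this subset is proper, take real vectors $x_l\in\mathbb R^{d+1}$ and $b_l\in\mathbf 1^\perp$ in general position, and put
$$H_0=\sum_{l=1}^qx_lx_l^\top\otimes b_lb_l^\top.$$
Its range is spanned by the matrices $x_lb_l^\top$. A nonzero $x$ annihilates at most $d$ of the $x_l$, and a nonzero centred $b$ annihilates at most $C-2$ of the $b_l$. Since $d+C-2<q$, no rank-one matrix annihilates this range. This property is open. It therefore persists for the corresponding spectral subspace, of dimension at most $q$, of a nearby operator with simple spectrum.

The operators for which the conclusion fails thus form a constructible set of measure zero. Such a set lies in an algebraic hypersurface. □

### D.2 Proof of Theorem 2

*Part (a).* Let $H=DG_1(W_*)+\lambda I$, so that $M=I-\Gamma H$. For almost every $\Gamma$, the symmetric operator $H^{1/2}\Gamma H^{1/2}$ has simple spectrum. Lemma 6, applied along rays, gives (R1).

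The $q$-dimensional subspaces that violate (R3) form a proper algebraic subset of the Grassmannian, by the example in Lemma 8. Lebesgue measure on symmetric operators is invariant under orthogonal conjugation. Hence (R3) also holds for almost every $\Gamma$.

For (R2), Lemma 7 requires only one excited run. At $\Gamma_0=\gamma H^{-1}$, with $\gamma$ small, $M=(1-\gamma)I$ has no resonance. Since $F$ is injective and $W_0\ne W_*$, we have $v\ne0$. Choose a symmetric $S$ for which $H^{1/2}v$ is cyclic. By continuity of $v$, the run with $\Gamma=H^{-1/2}(\gamma I+\eta S)H^{-1/2}$ is excited for small $\eta\ne0$.

*Part (b).* Consider the sets of sources that have each of the following properties for at least one admissible pair $(\gamma,\lambda)$:

1. the feature block of $W_*$ has rank $\min\{d,C-1\}$;
2. $\mathcal D(DG_1(W_*))\ne0$;
3. the run from zero is excited.

Each set is weakly open. Each is dense if it is nonempty: mix an arbitrary source with one of its members, and use analyticity in the mixing weight (Lemma 7 for the third set). For a source in all three sets, analyticity gives all three properties for almost every admissible $(\gamma,\lambda)$. Lemmas 6 and 8 then give regularity. It remains to show that each set is nonempty.

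Fix $\mu$ with a density bounded below, such that $\Sigma=\int xx^\top d\mu$ has simple spectrum. Fix $(\gamma,\lambda)$ with $\gamma\lambda=1/2$ and $\gamma R^2\le1/3$. By (1), any sufficiently small $W_*\in E$ is the fixed point for the positive conditional label probabilities
$$\operatorname{softmax}(W_*^\top x)+\lambda W_*^\top\Sigma^{-1}x.$$
This gives property 1 at once.

For property 2, choose a small $W_*$ whose feature columns $w_c$ have distinct sums $w_c+w_l$, $c\le l$. The exponentials $e^{n\cdot s(z)}$ with $n\in\mathbb N^{C-1}$, $|n|\le2$, then have distinct frequencies. Multiplying by $(1+\sum e^{s_c})^2$, as in Lemma 4, shows that the functions (10) with $m=2$ are linearly independent. Small changes to the density of class $C$ can therefore move the Hessian through an open subset of $\mathcal S$, while fixing the mass and the gradient at $W_*$. Some such change gives $\mathcal D\ne0$.

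For property 3, let $f_i$ be the unit eigenvectors of $\Sigma$. Choose $b\in\mathbf 1^\perp$ with distinct entries. Choose $a\in\mathbb R^{d+1}$ such that, for every $i$,
$$a\cdot f_i\ne0,\qquad\theta_i:=\int(f_i\cdot x)^2(a\cdot x)\,d\mu\ne0.$$
This is possible because $\int(f_i\cdot x)^2x\,d\mu$ has a nonzero intercept coordinate. Take $W_*=\eta\,ab^\top$.

At $\eta=0$ the Hessian is $\Sigma\otimes I/C$. Its derivative in $\eta$, compressed to $f_i\otimes\mathbf 1^\perp$, is $\theta_i/C$ times the compression of $\operatorname{diag}(b)$ to $\mathbf 1^\perp$. The eigenvalues of that compression are the $C-1$ distinct roots $s$ of $\sum_c(b_c-s)^{-1}=0$. Its eigenvectors are $b^{(s)}=((b_c-s)^{-1})_c$, and $b\cdot b^{(s)}=C$. By first-order perturbation theory, the Hessian has simple spectrum for small $\eta\ne0$, and its eigenlines converge to those of the matrices $f_ib^{(s)\top}$. None of these matrices is orthogonal to $ab^\top$.

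Finally, every $\rho_i$ lies in $[1/3,1/2]$. There is thus no resonance, and $v=\lim M^{-t}(W_t-W_*)$. Since $\|W_t-W_*\|\le2^{-t}\|W_*\|$, telescoping gives
$$v=-W_*+O\Bigl(\eta^2\sum_t3^t4^{-t}\Bigr)=-\eta\,ab^\top+O(\eta^2).$$
For small $\eta\ne0$, the vector $v$ has a nonzero component along every eigenvector, so the run is excited. □
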